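# Adaptive Linear Procedures Without a Bound on the Average Norm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Linear stochastic approximation is studied for matrices whose means are asymptotically stable but whose norms need not be bounded on the average. The norm condition in the deterministic theorems of Györfi and of Walk and Zsidó is replaced by a weaker joint condition on partial sums. For gains tending to zero with divergent sum, a prescribed bound on the absolute covariances of the errors guarantees strong consistency if and only if it guarantees the scalar strong law with the same gains. For the gain $1/n$ and wide sense stationary coefficients in finite dimension, the norm condition can be deleted.**

## I. Introduction

Many adaptive procedures solve a linear equation $AV=W$ from noisy versions $A_n,W_n$ of its coefficients. Györfi [6] deduced their strong consistency from one deterministic theorem, with the aim that nothing beyond a strong law of large numbers should have to be checked. That theorem, however, also restricts the averages of $\|A_n\|^2$, and its improvement by Walk and Zsidó [17] restricts those of $\|A_n\|$.

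For strictly stationary integrable observations the latter restriction is harmless. If only covariances are known, it is a separate assumption. It can fail almost surely even for wide sense stationary white noise.

We first weaken the restriction in the deterministic theorem. Our principal result then shows that, when $A$ is stable, every strong law that rests only on bounds for the absolute covariances carries over to the recursion. The matrices need not be symmetric or positive, and no martingale or mixing property is used. Section III treats wide sense stationary observations, and Section IV gives examples.

## II. Stochastic Approximation for Observations of Unbounded Average Norm

The linear form of the Robbins–Monro procedure [13] is

$$V_n=V_{n-1}-\gamma_n(A_nV_{n-1}-W_n) \tag{1}$$

with arbitrary $V_0$. Throughout, the gains are deterministic, $0<\gamma_n\le1$, $\gamma_n\to0$, and $\sum\gamma_n=\infty$. The means of a sequence $\xi_n$ are defined by

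$$\bar\xi_0=0,\qquad \bar\xi_n=(1-\gamma_n)\bar\xi_{n-1}+\gamma_n\xi_n .$$

For $\gamma_n=1/n$ they are the arithmetic means.

Following Fritz [3], Györfi [5], [6] proved that $V_n\to A^{-1}W$ for $\gamma_n=1/n$ if

$$\bar A_n\to A,\qquad \bar W_n\to W, \tag{2}$$

$A$ is symmetric and positive definite, and $n^{-1}\sum_{k\le n}\|A_k\|^2$ has a finite limit. Ljung [9] had stated that first powers of the norms suffice. Walk and Zsidó [17] proved convergence in a Banach space under (2) and

$$\sup_n\frac1n\sum_{k=1}^n\|A_k\|<\infty \tag{3}$$

for every *stable* $A$. This means that the spectrum of $A$ lies in the open right half-plane, or equivalently that $\|e^{-tA}\|\to0$.

Kouritzin [7] studied symmetric matrices. Kouritzin and Sadeghi [8] obtained rates for positive semidefinite matrices, for which (3) follows from (2) by taking traces. Tadić [14] obtained rates for nonsymmetric matrices under further conditions. Particular covariance conditions were used by Farden [2].

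Fix consecutive blocks of integers $J_j=(n_j,n_{j+1}]$ with $1/2\le\sum_{k\in J_j}\gamma_k\le2$. For $\gamma_n=1/n$ take $n_j=2^j$.

Consider pairs $(a_k,w_k)$ of an operator and a vector, indexed by a finite interval $J$. For an interval $\Delta\subset J$ put

$$x(\Delta)=\max_{\Delta'}\Big\|\sum_{k\in\Delta'}a_k\Big\|,\qquad z(\Delta)=x(\Delta)+\max_{\Delta'}\Big|\sum_{k\in\Delta'}w_k\Big|,$$

where $\Delta'$ runs over the subintervals of $\Delta$. A *bisection* splits $J$ into two nonempty intervals, of any lengths, and continues until only singletons remain. Its *cost* is the sum of $x(\Delta_{\rm right})z(\Delta_{\rm left})$ over all splits. Let $c_j$ be the least cost for the pairs

$$\gamma_k(A_k-\bar A_{n_j},\,W_k-\bar W_{n_j}),\qquad k\in J_j. \tag{4}$$

*Theorem 1:* Let $A_n$ be bounded operators and $W_n$ vectors in a real Banach space. Assume that

(i) $\{\bar A_n\}$ is relatively compact in norm, and its limit points are stable;

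(ii) $\max_{n\in J_j}(\|\bar A_n-\bar A_{n_j}\|+|\bar W_n-\bar W_{n_j}|)\to0$;

(iii) $c_j\to0$.

Then

$$|V_n-\bar A_n^{-1}\bar W_n|=o(1+|\bar W_n|). \tag{5}$$

In particular, (2) with a stable $A$ and (iii) imply $V_n\to A^{-1}W$.

To compare this with the earlier theorems, note that for any constant $b$

$$\sum_{m<k\le n}\gamma_k(\xi_k-b)=\bar\xi_n-\bar\xi_m+\sum_{m<k\le n}\gamma_k(\bar\xi_{k-1}-b). \tag{6}$$

By (6) and Gronwall's inequality, (ii) is equivalent to $z(J_j)\to0$ for the pairs (4). The bisection that always splits off the last point satisfies

$$\text{cost}\le z(J)\sum_{k\in J}\|a_k\|. \tag{7}$$

Hence, for $\gamma_n=1/n$, (2) and (3) imply (iii), and Theorem 1 contains the results of [6] and [17] quoted above. Section III shows that the extension is strict.

For random observations let $R(k,l)\ge0$ be an arbitrary symmetric array. Put

$$M_j=\sup E\max_{n\in J_j}\Big|\sum_{n_j<k\le n}\zeta_k\Big|^2,$$

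where the supremum is over real random vectors with $|E\zeta_k\zeta_l|\le\gamma_k\gamma_lR(k,l)$ for $k,l\in J_j$.

*Theorem 2:* The following are equivalent.

(a) $\bar\eta_n\to0$ a.s. for every real zero-mean sequence with $|E\eta_k\eta_l|\le R(k,l)$.

(b) $\sum_jM_j<\infty$.

(c) In every real separable Hilbert space, $V_n\to A^{-1}W$ a.s. whenever $A_n=A_n'+A_n''$ and $W_n=W_n'+W_n''$ have the following two properties. First, almost surely $\bar A_n'\to A$ in norm with $A$ stable, $\bar W'_n\to W$, and

$$\sup_j\sum_{k\in J_j}\gamma_k(\|A_k'\|+|W_k'|)<\infty. \tag{8}$$

Second, the $A_n''$ are random Hilbert–Schmidt operators, and

$$\big|E\{\langle A_k'',A_l''\rangle_{HS}+\langle W_k'',W_l''\rangle\}\big|\le R(k,l). \tag{9}$$

The basic case is $A_n'=A$, $W_n'=W$. For $\gamma_n=1/n$ in finite dimension, $(A_n',W_n')$ may also be any strictly stationary integrable sequence whose limit $A$, possibly random, is stable. The two parts may depend on each other arbitrarily. The restriction on $W'_n$ in (8) cannot be omitted (Section IV).

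Several ideas in the proofs come from earlier work. Lemma 1 uses the point removal argument of Young [18], whose integral was applied to differential equations by Lyons [10]. Characterizing almost sure convergence by a maximal constant goes back, for orthogonal series, to Tandori [15]. The first step of Lemma 4 is a finite-dimensional form of Pietsch's domination theorem [12]; for summing operators in almost sure convergence see Bennett [1]. The closest precedent for Lemma 4 known to us is the theorem of Lyons and Yang [11] that an orthogonal series satisfying the Rademacher–Menshov condition defines a rough path. The fixed point step of Lemma 4 is what permits an arbitrary $R$.

### Products over a Block

Identify a pair $Z=(a,w)$ with the operator $(v,s)\mapsto(av-sw,0)$, where $s$ is real and $|(v,s)|^2=|v|^2+s^2$. Then

$$\|Z\|\le\|a\|+|w|,\qquad \|(a',w')Z\|\le\|a'\|\|Z\|.$$

With $Z_n=(A_n,W_n)$, recursion (1) becomes $(V_n,1)=(I-\gamma_nZ_n)(V_{n-1},1)$.

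For a sequence $D$ of pairs and $n\in J_j$ write

$$\Pi_n(D)=(I-\gamma_nD_n)\cdots(I-\gamma_{n_j+1}D_{n_j+1}).$$

Call $D$ *neutral* if $\max_{n\in J_j}\|\Pi_n(D)-I\|\to0$.

*Lemma 1:* Suppose that pairs $d_k$, $k\in J$, have a bisection of cost at most $c$, and $z(J)+4c\le1$. Then the ordered product of the $I-d_k$ over any subinterval is within $z(J)+4c$ of $I$.

*Proof:* A bisection restricts to any subinterval without increase of cost. It therefore suffices to prove that the full product $P$ satisfies

$$\Big\|P-I+\sum_{k\in J} d_k\Big\|\le4c .$$

We use induction on $|J|$, the case $|J|=1$ being trivial. Some split divides an interval $\{k,k+1\}$, and its cost $c'$ is at least $\|d_{k+1}d_k\|$. Replace $d_k,d_{k+1}$ by their sum. This does not increase $x$ or $z$, and the shorter sequence has a bisection of cost at most $c-c'$. Its product $P'$ is therefore within $4(c-c')$ of $I-\sum d_k$.

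Moreover $P-P'=P_+d_{k+1}d_kP_-$, where $P_\pm$ are products over shorter, possibly empty, intervals. By induction $\|P_\pm\|\le2$, so $\|P-P'\|\le4c'$. ∎

*Lemma 2:* If $D$ is neutral and $\sup_j\sum_{k\in J_j}\gamma_k\|Z_k\|<\infty$, then

$$\max_{n\in J_j}\|\Pi_n(D+Z)-\Pi_n(Z)\|\to0.$$

*Proof:* Within the $j$th block put $P_n=\Pi_n(D)$, with initial value $P_{n_j}=I$. These operators are invertible for large $j$, and $H_n=P_n^{-1}\Pi_n(D+Z)$ satisfies

$$H_n=(I-\gamma_nP_n^{-1}Z_nP_{n-1})H_{n-1},\qquad H_{n_j}=I.$$

We have $\sum_{n\in J_j}\gamma_n\|P_n^{-1}Z_nP_{n-1}-Z_n\|\to0$. Replace the factors one at a time and use $\|I-T\|\le e^{\|T\|}$. This gives $H_n-\Pi_n(Z)\to0$ uniformly in the block. Since $H_n$ is bounded and $P_n\to I$, the lemma follows. ∎

*Lemma 3:* Let $B_j$ eventually lie in a compact set of stable operators, and let $B_{j+1}-B_j\to0$ and $w_{j+1}-w_j\to0$. If the sequence $(A_k-B_j,W_k-w_j)$, $k\in J_j$, is neutral, then

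$$\max_{n\in J_j}|V_n-B_j^{-1}w_j|=o(1+|w_j|).$$

*Proof:* Put $s_j=1+|w_j|$, $U_j=B_j^{-1}w_j$, and $v_j=(V_{n_j}-U_j)/s_j$. Then

$$U_j=O(s_j),\qquad U_{j+1}-U_j=o(s_j),\qquad s_{j+1}/s_j\to1.$$

A block product has the form $(v,s)\mapsto(\Phi v+s\psi,s)$, where $\psi$ is linear in the vector components of the pairs. Dividing these components by $s_j\ge1$ thus preserves neutrality. Apply Lemma 2 to the sequence so obtained and to $Z_k=(B_j,w_j/s_j)$, and evaluate at $(V_{n_j}/s_j,1)$. Since $\gamma_n\to0$, we obtain uniformly for $n\in J_j$

$$\frac{V_n-U_j}{s_j}=e^{-tB_j}v_j+o(1)(1+|v_j|),\qquad t=\sum_{n_j<k\le n}\gamma_k. \tag{10}$$

Iteration gives, for each fixed $r$,

$$v_{j+r}=e^{-t_{j,r}B_j}v_j+o(1)(1+|v_j|),\qquad t_{j,r}\ge r/2 .$$

Each stable operator has a bounded neighborhood on which $\|e^{-t_0B}\|\le1/2$ for some $t_0$. Hence $\|e^{-tB}\|\to0$ uniformly on a compact set of stable operators. For a suitable $r$ we get

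$$|v_{j+r}|\le(1/2+o(1))|v_j|+o(1).$$

Thus $v_j\to0$, and (10) completes the proof. ∎

*Proof of Theorem 1:* By (ii), (iii), and Lemma 1, the sequence $(A_k-\bar A_{n_j},W_k-\bar W_{n_j})$ is neutral. The stable operators form an open set, so by (i) the $\bar A_n$ eventually lie in a compact subset of it. Apply Lemma 3 with $B_j=\bar A_{n_j}$ and $w_j=\bar W_{n_j}$. By (ii) we may replace $n_j$ by $n\in J_j$ in its conclusion, which gives (5). ∎

### From Sums to Products

*Lemma 4:* Let $r_{kl}\ge0$ for $1\le k,l\le m$. Let $M$ be the supremum of $E\max_n|\sum_{k\le n}\zeta_k|^2$ over real random vectors with $|E\zeta_k\zeta_l|\le r_{kl}$. If $d_1,\dots,d_m$ are random Hilbert–Schmidt operators on a real separable Hilbert space $H$ with $|E\langle d_k,d_l\rangle_{HS}|\le r_{kl}$, then

$$E\min\Big\{1,\ \max_{n\le m}\|(I-d_n)\cdots(I-d_1)-I\|^2\Big\}\le12M. \tag{11}$$

*Proof:* If $M=0$, all $r_{kk}$ vanish and (11) is trivial. Let $M>0$. We construct a deterministic Hilbert norm on trajectories that dominates the maximum norm and in which summation against the $d_k$ is small.

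*Step 1: Duality.* Let $f_n$ be the coordinate vectors of $\mathbb R^m$. Let $S$ be the summation matrix, so that $S_{nk}=1$ for $k\le n$ and $S_{nk}=0$ otherwise. Consider the convex set

$$\mathcal Q=\{Q=Q^T:\ Q\succeq f_nf_n^T\text{ for all }n\}.$$

Every $Q\in\mathcal Q$ satisfies $Q\succeq I/m$. Testing $Q\succeq f_nf_n^T$ on $Q^{-1}f_n$ gives $(Q^{-1})_{nn}\le1$.

We claim that if $K\succeq0$ and $|K_{kl}|\le r_{kl}$, then

$$\inf_{Q\in\mathcal Q}\operatorname{tr}(QSKS^T)\le M. \tag{12}$$

A strictly feasible semidefinite program with finite value has the same value as its dual [16]. Here $Q=2I$ is strictly feasible, so the infimum equals

$$\sup\Big\{\sum_n(\Gamma_n)_{nn}:\ \Gamma_n\succeq0,\ \sum_n\Gamma_n=SKS^T\Big\}.$$

Given such $\Gamma_n$, let the law of $X$ be the mixture, with equal weights, of the normal laws $N(0,m\Gamma_n)$. Then $\zeta=S^{-1}X$ has covariance $K$ and partial sums $X_n$. Therefore $\sum_n(\Gamma_n)_{nn}\le E\max_nX_n^2\le M$, which proves (12).

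*Step 2: A fixed point.* Put $C_{kl}=E\langle d_k,d_l\rangle_{HS}$. Let $\mathcal G$ be the compact convex set of positive semidefinite $m\times m$ matrices with diagonal entries at most one. For $G\in\mathcal G$ define

$$K(G)_{kl}=C_{kl}(1+G_{k-1,l-1}),$$

where entries of $G$ with an index zero are zero. By the Schur product theorem $K(G)\succeq0$, and $|K(G)_{kl}|\le2r_{kl}$. By (12), some $Q\in\mathcal Q$ satisfies

$$\operatorname{tr}(QSK(G)S^T)<3M. \tag{13}$$

For fixed $Q$ this is an open condition on $G$. Hence finitely many $Q_1,\dots,Q_p$ suffice for all of $\mathcal G$. Let $Q(G)$ be their convex combination with weights proportional to

$$\big(3M-\operatorname{tr}(Q_iSK(G)S^T)\big)_+ .$$

Then $Q(G)$ belongs to $\mathcal Q$, is continuous in $G$, and satisfies (13). The map $G\mapsto Q(G)^{-1}$ sends $\mathcal G$ continuously into itself. By Brouwer's theorem there is $Q\in\mathcal Q$ for which (13) holds with $G=Q^{-1}$.

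*Step 3: The product.* Give $H^m$ the norm $|u|_Q^2=\sum_{k,l}Q_{kl}\langle u_k,u_l\rangle$. Since $Q\in\mathcal Q$, we have $\max_n|u_n|\le|u|_Q$. Define random operators $T_0:H\to H^m$ and $T_1:H^m\to H^m$ by

$$(T_0v)_n=\sum_{k\le n}d_kv,\qquad (T_1u)_n=\sum_{k\le n}d_ku_{k-1},\qquad u_0=0.$$

With $f_0=0$, the operator $T_1$ is unitarily equivalent to

$$\sum_k\big(Q^{1/2}Sf_kf_{k-1}^TQ^{-1/2}\big)\otimes d_k$$

on $\mathbb R^m\otimes H$ with its usual norm. Consequently

$$E\|T_1\|_{HS}^2=\sum_{k,l}(S^TQS)_{kl}\,G_{k-1,l-1}\,C_{kl}.$$

Similarly $E\|T_0\|_{HS}^2=\sum_{k,l}(S^TQS)_{kl}C_{kl}$. Put $\Xi^2=\|T_0\|_{HS}^2+\|T_1\|_{HS}^2$. Then (13) says that $E\Xi^2<3M$.

For a unit vector $v$, the trajectory $u_n=(I-d_n)\cdots(I-d_1)v-v$ satisfies $u=-T_0v-T_1u$. Thus $|u|_Q\le\Xi+\Xi|u|_Q$. If $\Xi\le1/2$, then $\max_n|u_n|\le2\Xi$ for every such $v$. If $\Xi>1/2$, then $1\le4\Xi^2$. In both cases the minimum in (11) is at most $4\Xi^2$. ∎

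*Proof of Theorem 2:* (a) implies (b). Suppose that $\sum M_j=\infty$, and put $p_j=\min(1,M_j)/2$, so that $\sum p_j=\infty$. By scaling down, choose a vector $\zeta$ allowed in the definition of $M_j$ whose maximal absolute partial sum $\zeta^*$ satisfies $E(\zeta^*)^2=p_j$.

Define a new vector $\tilde\zeta$ as follows. With probability $1-p_j$ it is zero. With probability $p_j$, draw $\zeta$ from the law $(\zeta^*)^2dP/p_j$ and take $\pm\zeta/\zeta^*$ with an independent fair sign. Then $\tilde\zeta$ has mean zero and the same second moments as $\zeta$. Its maximal absolute partial sum equals one with probability $p_j$.

Choose these vectors independently in different blocks. Put $\eta_k=\tilde\zeta_k/\gamma_k$, with $\eta_k=0$ before the first block. Then $|E\eta_k\eta_l|\le R(k,l)$. By the Borel–Cantelli lemma, the maximal sum equals one in infinitely many blocks a.s. By (6), $\bar\eta_n$ does not tend to zero, contrary to (a).

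(b) implies (c). Put $D_k=(A_k'',W_k'')$ and apply Lemma 4 to $d_k=\gamma_kD_k$ in each block. Summing (11) over $j$ shows that $D$ is a.s. neutral.

Let $Z_k=(A_k'-A,W_k'-W)$. By (6), the pairs $\gamma_kZ_k$ satisfy $z(J_j)\to0$ a.s. By (7), (8), and Lemma 1, $Z$ is a.s. neutral. Lemma 2 now shows that $D+Z=(A_k-A,W_k-W)$ is a.s. neutral. Apply Lemma 3 with $B_j=A$ and $w_j=W$.

(c) implies (a). On the real line take $A_n=1$, $W_n=W_n''=\eta_n$, and $V_0=0$. Then $V_n=\bar\eta_n$. ∎

## III. Least Squares and Instrumental Variables

In this section $\gamma_n=1/n$ and the dimension is finite. Given regressors $X_n$, responses $Y_n$, and instruments $U_n$, put

$$A_n=U_nX_n^T,\qquad W_n=U_nY_n.$$

Then $\bar A_n^{-1}\bar W_n$ is the instrumental variable estimate, and $U_n=X_n$ gives least squares. Relation (5) compares this estimate with the recursion, even when neither converges.

We need only a second order assumption on $Z_n=(A_n,W_n)$, regarded here as a Euclidean vector. Suppose that for some finite measure $F$ on $[-\pi,\pi]$,

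$$E\Big|\sum_kb_kZ_k\Big|^2\le\int\Big|\sum_kb_ke^{ik\lambda}\Big|^2F(d\lambda) \tag{14}$$

for all finitely supported real sequences $b_k$. By the spectral theorem, this holds if each entry of $Z_n$ is wide sense stationary.

*Theorem 3:* Under (14), conditions (ii) and (iii) hold a.s. Hence (5) holds a.s. on the event (i). In particular, a.s. on the event that $\bar A_n$ tends to a stable matrix $A$, the sequence $V_n$ converges if and only if $\bar W_n$ does, and then $\lim V_n=A^{-1}\lim\bar W_n$.

*Proof:* We use a dyadic spectral estimate of the kind introduced by Gaposhkin [4]. The letter $C$ denotes constants that may change from line to line.

Let $N=2^j$. For $0\le p\le j$, divide $J_j=(N,2N]$ into $2^p$ equal intervals, said to have depth $p$. Put

$$d(\Delta)=\sum_{k\in\Delta}\frac{Z_k-\bar Z_N}{k},\qquad T_{j,p}=\sum_{\Delta\text{ of depth }p}|d(\Delta)|^2 .$$

The polynomial associated with $d(\Delta)$ in (14) is

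$$g(\lambda)=\sum_{k\in\Delta}\frac1k\Big(e^{ik\lambda}-\frac1N\sum_{l=1}^Ne^{il\lambda}\Big).$$

Put $u=N|\lambda|$. The expression in parentheses is at most $2\min(1,u)$ in modulus. Sums of $e^{ik\lambda}$ over intervals are bounded by $\pi/|\lambda|$, so partial summation also gives $|g|\le2\pi/u$. At depth $p$ we therefore have

$$|g|^2\le C\min(2^{-p}u,\,2^{-p},\,u^{-1})^2\le C\,2^{-7p/4}\min(u^2,u^{-1/4}).$$

The sum over $j$ of the last minimum is bounded uniformly in $\lambda$. Hence $\sum_{j\ge p}ET_{j,p}\le C2^{-3p/4}$. The variables

$$\Theta_j=\sum_{p\le j}2^{p/2}T_{j,p}$$

thus have summable expectations, and $\Theta_j\to0$ a.s.

Any subinterval of a dyadic interval is a disjoint union of dyadic subintervals, at most two of each depth. By Minkowski's inequality, the pairs (4) satisfy

$$\Big(\sum_{\Delta\text{ of depth }p}z(\Delta)^2\Big)^{1/2}\le C\sum_{q=p}^jT_{j,q}^{1/2}\le C\,2^{-p/4}\Theta_j^{1/2}.$$

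For $p=0$ this gives (ii). The dyadic bisection has cost at most $\sum_\Delta z(\Delta)^2\le C\Theta_j$, which gives (iii).

Finally, suppose that $\bar A_n\to A$ with $A$ stable. If $\bar W_n$ converges, (5) gives the limit of $V_n$. If $V_n$ converges, (5) shows first that $\bar W_n$ is bounded and then that $\bar W_n-\bar A_nV_n\to0$. ∎

For wide sense stationary coefficients, the theorem of [6] therefore remains true almost surely with its norm condition deleted. Gaposhkin [4] proved that a centered wide sense stationary sequence obeys the strong law if its spectral measure has no atom at zero and integrates $(\log\log(1/|\lambda|))^2$ near zero. This condition on the centered entries, together with stability of $EA_1$, now suffices for strong consistency.

Condition (3) does not follow from these assumptions. Take fair signs $\varepsilon_n$ and events $\Omega_j$ of probability $1/(j+1)$, all independent. Put $A_1=1+\varepsilon_1$ and

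$$A_n=1+\varepsilon_n\sqrt{j+1}\,1_{\Omega_j},\qquad n\in J_j.$$

The variables $A_n-1$ are uncorrelated, with mean zero and variance one. Infinitely many $\Omega_j$ occur, so (3) fails a.s.

## IV. Examples

In the first three examples, $\gamma_n=n^{-\chi}$ with $0<\chi\le1$, and the dimension is finite. We take $A_n=A+A_n''$ and $W_n=W+W_n''$, where $A,W$ are deterministic and $A$ is stable.

Write $a\asymp b$ if the ratio lies between two positive constants. On $J_j$ we have $k\asymp n_j$ and $|J_j|\asymp n_j^\chi$. We use the classical chaining inequality

$$\Big(E\max_{n\le m}\Big|\sum_{k\le n}\zeta_k\Big|^2\Big)^{1/2}\le\sum_{i:\,2^i\le m}\Big(\sum_{|\Delta|=2^i}E\Big|\sum_{k\in\Delta}\zeta_k\Big|^2\Big)^{1/2}, \tag{15}$$

where $\Delta$ runs over dyadic subintervals of $(0,m]$. It follows from the binary expansion of $n$.

### Growing Variances

Let (9) hold with $R(k,l)=\sigma_k\sigma_l\,\rho(|k-l|)$, where $\sum\rho(k)<\infty$. The vectors in the definition of $M_j$ satisfy $E|\sum_\Delta\zeta_k|^2\le C\sum_\Delta\gamma_k^2\sigma_k^2$. By (15) and Theorem 2, $V_n\to A^{-1}W$ a.s. under the Rademacher–Menshov condition

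$$\sum_n\gamma_n^2\sigma_n^2\log^2n<\infty .$$

For $\gamma_n=1/n$, the variances of both matrices and vectors may thus grow like $n/(\log n)^{3+\delta}$, $\delta>0$.

### Long-Range Dependence

Let $R(k,l)=(1+|k-l|)^{-\beta}$ with $0<\beta<1$. Now $E|\sum_\Delta\zeta_k|^2\le Cn_j^{-2\chi}|\Delta|^{2-\beta}$, and (15) gives $M_j\le Cn_j^{-\chi\beta}$.

This $R$ is itself a covariance, being a mixture of the kernels $e^{-s|k-l|}$. Hence

$$M_j\ge\sum_{k,l\in J_j}\gamma_k\gamma_lR(k,l)\ge\tfrac14|J_j|^{-\beta}.$$

Thus $M_j\asymp\sum_{n\in J_j}n^{-\chi(1+\beta)}$. The procedure is strongly consistent for all errors satisfying (9) if and only if

$$\chi>\frac1{1+\beta}.$$

The theorem of [8], for $\chi<1$, requires positive semidefinite matrices and $\sum_{k\le n}A_k''=o(n^\chi)$. On this covariance class, the latter is guaranteed only in the smaller range $\chi>1-\beta/2$.

### Rate of Convergence

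In the preceding example let $1/(1+\beta)<\chi<1$. Suppose that $CR(k,l)$ bounds the absolute mixed second moment of any error entry at time $k$ and any error entry at time $l$. Put $V^*=A^{-1}W$, $b_n=(n+1)^\alpha$ with $\alpha\ge0$, and $q_n=b_n/b_{n-1}$.

The sequence $b_n(V_n-V^*)$ satisfies (1) with matrices and vectors

$$q_nA-\frac{q_n-1}{\gamma_n}I+q_nA_n'',\qquad b_n(W_n''-A_n''V^*).$$

The deterministic part of the matrices tends to $A$. The errors satisfy (9) with the array $Cb_kb_lR(k,l)$, for which $M_j=O(n_j^{2\alpha-\chi\beta})$. Theorem 2 gives

$$|V_n-V^*|=o(n^{-\alpha})\quad\text{a.s. for }\ 0\le\alpha<\frac{\chi(1+\beta)-1}{2}.$$

### Unrestricted Right-Hand Sides

Let $\gamma_n=1/n$, let $\varepsilon_n$ be independent fair signs, and let $1\le a_n\le n^{1/4}$ tend to infinity arbitrarily slowly. On the real line put

$$A_n=1+\varepsilon_na_n,\qquad V_{n-1}=1-\frac{\varepsilon_n}{a_n},\qquad W_n=n(V_n-V_{n-1})+A_nV_{n-1}.$$

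Then (1) holds and $V_n\to1$. Since $A_nV_{n-1}=\varepsilon_n(a_n-1/a_n)$, Kolmogorov's strong law gives $\bar A_n\to1$ and

$$\bar W_n=V_n-\frac1n\sum_{k=0}^{n-1}V_k+\frac1n\sum_{k=1}^n\varepsilon_k\Big(a_k-\frac1{a_k}\Big)\to0\qquad\text{a.s.}$$

Thus (2) holds, but the limit of $V_n$ is wrong.

If the vectors are subject only to (2), the bound in (3) therefore cannot be replaced by any bound tending to infinity. This is why (iii) involves the matrices and vectors jointly. The errors $\varepsilon_na_n$ are covered by the first example, so the same construction shows that the condition on $W_n'$ cannot be removed from (8).

## References

[1] G. Bennett, "Unconditional convergence and almost everywhere convergence," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, pp. 135–155, 1976.

[2] D. C. Farden, "Stochastic approximation with correlated data," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 105–113, 1981.

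[3] J. Fritz, "Learning from an ergodic training sequence," in *Limit Theorems of Probability Theory*, P. Révész, Ed. Amsterdam: North-Holland, 1974, pp. 79–91.

[4] V. F. Gaposhkin, "Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields," *Theory Probab. Appl.*, vol. 22, pp. 286–310, 1977.

[5] L. Györfi, "Stochastic approximation from ergodic sample for linear regression," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 54, pp. 47–55, 1980.

[6] ——, "Adaptive linear procedures under general conditions," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 262–267, 1984.

[7] M. A. Kouritzin, "On the convergence of linear stochastic approximation procedures," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1305–1309, 1996.

[8] M. A. Kouritzin and S. Sadeghi, "Convergence rates and decoupling in linear stochastic approximation algorithms," arXiv:1501.02414, 2015.

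[9] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, pp. 551–575, 1977.

[10] T. J. Lyons, "Differential equations driven by rough signals (I): An extension of an inequality of L. C. Young," *Math. Res. Lett.*, vol. 1, pp. 451–464, 1994.

[11] T. J. Lyons and D. Yang, "The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example—An improvement of Menshov–Rademacher theorem," *J. Funct. Anal.*, vol. 265, pp. 3067–3103, 2013.

[12] A. Pietsch, "Absolut p-summierende Abbildungen in normierten Räumen," *Studia Math.*, vol. 28, pp. 333–353, 1967.

[13] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[14] V. B. Tadić, "On the almost sure rate of convergence of linear stochastic approximation algorithms," *IEEE Trans. Inform. Theory*, vol. 50, pp. 401–409, 2004.

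[15] K. Tandori, "Über die Konvergenz der Orthogonalreihen," *Acta Sci. Math. (Szeged)*, vol. 24, pp. 139–151, 1963.

[16] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Rev.*, vol. 38, pp. 49–95, 1996.

[17] H. Walk and L. Zsidó, "Convergence of the Robbins–Monro method for linear problems in a Banach space," *J. Math. Anal. Appl.*, vol. 139, pp. 152–177, 1989.

[18] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, pp. 251–282, 1936.
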